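# ITERATION COMPLEXITY OF THE HZPR CONJUGATE GRADIENT METHOD FOR DEFINABLE FUNCTIONS WITH LIPSCHITZ GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu, Liu and Li proved that their HZPR conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the strong Wolfe line search, provided the level set is bounded and the gradient is Lipschitz. We prove rates for the same search directions under the standard Wolfe line search, with no restart test added. Suppose the objective is bounded below, has a Lipschitz gradient on the level set, and is definable in an o-minimal structure. Then $O(\epsilon^{-2}\log^6(1/\epsilon))$ iterations suffice to reach $\|g_k\|\le\epsilon$, whether or not the level set is bounded. The bound is uniform over definable families, and as a uniform bound it is optimal up to the logarithmic factor when the Armijo parameter is at most $1/9$. For $C^{p+1}$ objectives with a bounded level set, $p\ge2$, we obtain $O(\epsilon^{-2-1/p}\log^2(1/\epsilon))$ without definability.

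**Key words:** *Unconstrained optimization, conjugate gradient method, Wolfe line search, iteration complexity, o-minimal structure*

**Mathematics Subject Classification:** *90C30, 65K05, 90C60, 03C64*

## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ has a continuous gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method takes steps

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

where $d_0=-g_0$ and, classically, $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. Powell [13] showed that the Polak–Ribière–Polyak choice $\beta_{k+1}^{PRP}=g_{k+1}^Ty_k/\|g_k\|^2$ can fail on nonconvex functions. Gilbert and Nocedal [6] proved convergence for its nonnegative part, PRP+, assuming Wolfe steps, sufficient descent, a Lipschitz gradient and a bounded level set.

Sufficient descent was later built into the formula. The CG-DESCENT parameter of Hager and Zhang [7] and the DPR parameter of Yu, Guan and Chen [16] are

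$$\beta^{HZ}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-2\frac{\|y_k\|^2g_{k+1}^Td_k}{(d_k^Ty_k)^2},\qquad \beta^{DPR}_{k+1}=\beta^{PRP}_{k+1}-C\frac{\|y_k\|^2g_{k+1}^Td_k}{\|g_k\|^4}.$$

Qu, Liu and Li [14] combined them in the HZPR method:

$$d_{k+1}=-\Big(1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\Big)g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\max\{0,\min\{\beta_{k+1}^{HZ},\beta_{k+1}^{DPR}\}\}. \tag{1.3}$$

Their Theorem 2.5 gives $\liminf\|g_k\|=0$ for strong Wolfe steps, a Lipschitz gradient and a bounded level set. Like the nonconvex theorems of [6, 7], it gives no estimate of

$$K(\epsilon)=\inf\{k:\|g_k\|\le\epsilon\}.$$

Bounds of order $\epsilon^{-2}$ are known for conjugate gradient methods whose directions are controlled by restart tests or similar safeguards. See Chan–Renous-Legoubin and Royer [1], Neumaier, Kimiaei and Azmi [12], and the recent papers [8, 11]. Das Gupta et al. [2] obtained rates without restarts for strongly convex functions and exact line search. On the negative side, Diao [3] constructed a smooth function, bounded below and with Lipschitz gradient, on which the Hestenes–Stiefel method keeps $\|g_k\|=1$. His example applies to HZPR too, so these two hypotheses alone give no bound.

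In this paper we show that one further hypothesis, definability in an o-minimal structure, gives the unmodified directions (1.3) the usual complexity bound of steepest descent, up to logarithms. If $f$ is definable and bounded below, and $g$ is $L$-Lipschitz on the level set, then standard Wolfe steps give

$$K(\epsilon)\le c\,T\log^6(3+T),\qquad T=\frac{L\,(f(x_0)-\inf f)}{\epsilon^2}. \tag{1.4}$$

This covers logistic regression, sigmoid least squares and regression with Tukey's loss, all of which can have unbounded level sets. The same analysis gives a rate for smooth objectives with a bounded level set that need not be definable. It also recovers the theorem of [14], and it applies to PRP+ under sufficient descent. We know of no earlier bound of the order (1.4) for these methods on this class.

Our bounds count iterations, not function evaluations. The constant $c$ depends on the line search parameters and on a definable family containing $f$, hence on $n$. The value that the proof gives for it is very large.

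Section 2 contains the algorithm and the proofs. Section 3 gives examples on the sharpness of (1.4) and the need for its hypotheses.

## 2 Algorithm and Convergence Analysis

The following assumption is weaker than that of [14].

**Assumption (A)**

(A1) $f$ is continuously differentiable and $\Delta=f(x_0)-\inf f<\infty$.

(A2) There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$ in $\Omega=\{x:f(x)\le f(x_0)\}$.

We fix an o-minimal structure on the real field. This is a class of subsets of the spaces $R^m$, called *definable*, which contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $R$ are required to be finite unions of points and intervals. A map is definable if its graph is. A family of maps is definable if it is jointly definable in the argument and in finitely many real parameters. One such structure contains $\exp$, $\log$ and all analytic functions restricted to compact boxes [5].

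We use three standard facts [4, Chapters 1, 3, 6, 7].

* Sets described by first-order formulas in definable data are definable.
* *Definable choice.* A definable set $Z\subset R^m\times R^n$ contains the graph of a definable map on its projection to $R^m$.
* *Uniform monotonicity.* In a definable family of real functions of one variable, each domain splits into a uniformly bounded number of points and open intervals. On each of these intervals the function is $C^1$ and weakly monotone.

**Algorithm 2.1** (HZPR method with standard Wolfe steps)**.**

**Step 0:** Fix $x_0$ and $0<\delta<\sigma<1$. Set $d_0=-g_0$ and $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ such that the point (1.2) satisfies

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.1}$$

**Step 2:** Compute $d_{k+1}$ from (1.3), increase $k$ by one and return to Step 1.

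Formula (1.3) gives $g_k^Td_k=-\|g_k\|^2$. Hence Wolfe steps exist under (A1), and $d_k^Ty_k\ge(1-\sigma)\|g_k\|^2>0$. We put

$$\gamma_k=\|g_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad \ell_k=\|x_{k+1}-x_k\|,\quad w_k=\frac{\gamma_k^2}{\|d_k\|},\quad \rho_k=\frac{\|y_k\|}{\gamma_{k+1}}.$$

The plan is to show that the slope $w_k$ grows by a large factor over any block of logarithmically many steps in which $f$ decreases little. Since $w_k$ is bounded, such blocks cannot greatly outnumber the others.

The first lemma is a quantitative form of the direction change estimate and Property (∗) of [6].

**Lemma 2.2.** *Suppose Assumption (A) holds, and let $\kappa=2/(1-\sigma)^2$. As long as the gradients are nonzero,*

$$w_0=\gamma_0,\qquad w_k\le\gamma_k\le\sqrt{2L\Delta},\qquad \sum_kw_k\ell_k\le\Delta/\delta, \tag{2.2}$$

$$\|u_{k+1}-u_k\|\le3\max\{w_k,w_{k+1}\}/\gamma_{k+1}, \tag{2.3}$$

$$w_k\le\kappa\rho_k(1+\rho_k)\,w_{k+1}. \tag{2.4}$$

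*Proof.* We have $w_k=-g_k^Tu_k\le\gamma_k$, and (2.1) gives $f(x_k)-f(x_{k+1})\ge\delta w_k\ell_k$. While $x_k-tg_k$ stays in $\Omega$, the derivative of $f(x_k-tg_k)$ is at most $-(1-Lt)\gamma_k^2$. So this point stays in $\Omega$ for $0\le t\le1/L$, and $\Delta\ge\gamma_k^2/(2L)$. This proves (2.2).

Write $\beta=\beta_{k+1}$, $\chi=g_{k+1}^Td_k\ge-\sigma\gamma_k^2$ and $\vartheta=1+\beta\chi/\gamma_{k+1}^2$. If $\beta=0$, then $w_{k+1}=\gamma_{k+1}$ and (2.3) is trivial. Let $\beta>0$, so that $\beta\le\beta_{k+1}^{HZ}$. If $\chi\ge0$, put $Z=\|y_k\|\chi/d_k^Ty_k$. As in [7],

$$\beta\chi\le\gamma_{k+1}Z-2Z^2\le\gamma_{k+1}^2/8.$$

Thus $\vartheta\le9/8$ for either sign of $\chi$. The inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\max\{\|a\|,\|b\|\}$ gives

$$\|u_{k+1}-u_k\|\le\frac{2|\vartheta|\gamma_{k+1}}{\max\{\|d_{k+1}\|,\beta\|d_k\|\}}.$$

If $\vartheta\ge0$, this is at most $\frac94w_{k+1}/\gamma_{k+1}$. If $\vartheta<0$, then $|\vartheta|\le\beta\sigma\gamma_k^2/\gamma_{k+1}^2$, and it is at most $2w_k/\gamma_{k+1}$. This proves (2.3).

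Finally, $d_{k+1}+g_{k+1}$ is an orthogonal projection of $\beta d_k$, so $\|d_{k+1}\|\le\gamma_{k+1}+\beta\|d_k\|$. Also $(1-\sigma)w_k\le u_k^Ty_k\le\|y_k\|$. Using $\beta\le\max\{0,\beta^{HZ}_{k+1}\}$, we obtain

$$\frac{w_k}{w_{k+1}}\le\frac{w_k}{\gamma_{k+1}}+\frac{\beta\gamma_k^2}{\gamma_{k+1}^2}\le\frac{2\rho_k}{1-\sigma}+\frac{2\sigma\rho_k^2}{(1-\sigma)^2},$$

which implies (2.4). □

The algorithm is invariant under replacing $f(x)$ by $L\epsilon^{-2}f(\epsilon x/L)$ and $x_k$ by $Lx_k/\epsilon$. In Lemmas 2.3–2.8 we therefore assume (A) and

$$L=\epsilon=1,\qquad \Delta=T,\qquad \gamma_k>1\quad(0\le k\le K). \tag{2.5}$$

By (2.2), $T>1/2$. Set

$$\Gamma=\sqrt{2T},\qquad H=\log(3+T),\qquad\Lambda=12\kappa,\qquad\lambda(t)=\operatorname{sgn}(t)\log(1+|t|).$$

Then $H\ge1$ and $\lambda(\Gamma)\le H$. We apply $\lambda$ to vectors componentwise.

**Lemma 2.3.** *For $k<K$,*

$$\log(w_k/w_{k+1})\le\Lambda\|\lambda(g_{k+1})-\lambda(g_k)\|_1-2\le2n\Lambda H. \tag{2.6}$$

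*Proof.* Let $\nu_i$ be the absolute value of the $i$th component of $\lambda(g_{k+1})-\lambda(g_k)$, and let $\nu=\sum\nu_i$. Since $\lambda'(t)=1/(1+|t|)$ and $\gamma_{k+1}>1$, we have $\nu_i\ge\log(1+|y_{k,i}|/(2\gamma_{k+1}))$. Hence $\rho_k\le2\sum(e^{\nu_i}-1)\le2(e^\nu-1)$, and (2.4) gives $w_k/w_{k+1}\le4\kappa\nu e^{2\nu}$. Now use $\log t\le et-2$ with $t=4\kappa\nu$, together with $\kappa\ge2$ and $\nu\le2nH$. □

Call a definable map $G:R^n\to R^n$ *admissible* if its components are 1-Lipschitz and take values in $[-\Gamma,\Gamma]$. Its one-sided directional derivatives exist, because the difference quotients are bounded and definable. Put $h=\lambda\circ G$ and

$$\Phi(z,v)=\|h'(z;v)\|_1=\sum_i\frac{|G_i'(z;v)|}{1+|G_i(z)|}.$$

The function $\Phi$ is definable even when $h$ is not, and

$$|\Phi(z,v)-\Phi(z,v')|\le n\|v-v'\|. \tag{2.7}$$

The next lemma selects a definable curve and integrates along it. This device comes from Kurdyka's proof of the gradient inequality [9].

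**Lemma 2.4.** *For every definable family $\mathcal G$ of maps $R^n\to R^n$ there is an integer $M\ge1$, independent of $T$, such that each admissible $G\in\mathcal G$ has the following properties.*

(i) *The total variation of $h$ along any line, measured in $\|\cdot\|_1$, is at most $MH$.*

(ii) *For $b,v\in R^n$ and $Q,Y>0$, let $X$ be the set of $s>0$ such that*

$$s\,\Phi(b+sv+\zeta,v)\ge Q(1+\|\zeta\|)\quad\text{for some }\zeta\text{ with }\|\zeta\|\le Y.$$

*Then $X$ is a union of at most $M$ intervals, possibly degenerate, and*

$$\int_X\frac{ds}s\le\frac{M(H+\log(1+Y))}Q.$$

*Proof.* Along a line, each $G_i$, and hence each $h_i$, has a uniformly bounded number of monotone pieces. Since $|h_i|\le H$, (i) follows.

For (ii), choose a witness $\zeta(s)$ definably in $s$ and in all the parameters, and let $\pi(s)=b+sv+\zeta(s)$. Split $X$ into a uniformly bounded number of points and open intervals on which all $\zeta_i$ and $G_i\circ\pi$ are $C^1$ and monotone. On such an interval $(h\circ\pi)'=h'(\pi;v+\zeta')$, because $h$ is Lipschitz. By (2.7),

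$$\frac Qs\le\frac{\|(h\circ\pi)'\|_1+n\|\zeta'\|}{1+\|\zeta\|}\le\|(h\circ\pi)'\|_1+n\|(\lambda\circ\zeta)'\|_1.$$

By monotonicity, the integral of the right side over the interval is at most $2nH+2n^2\log(1+Y)$. Summing over the intervals proves (ii). □

We also need an elementary selection lemma. Let real numbers $a_j$ be indexed by a finite nonempty set $J$ of integers. Given a *pivot* $j_0\in J$, call $j\in J$ a *record* if $a_i\le a_j$ for all $i\in J$ between $j_0$ and $j$. Here and below, "between" includes the endpoints.

**Lemma 2.5.** *Some pivot has at least $\log_2(|J|+1)$ records. For any pivot, if $i\in J$ lies strictly between consecutive records $r$ and $r'$, then $a_i\le\min\{a_r,a_{r'}\}$.*

*Proof.* The first claim is clear if $|J|=1$. Otherwise take a maximizer of $a_j$. One side of it contains at least $(|J|-1)/2$ indices. Choose a pivot on that side by induction; the maximizer is one more record.

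For the second claim, note that the pivot is a record, so $r$ and $r'$ lie on the same side of it. Let $r$ be the nearer one, so that $a_r\le a_{r'}$. If some $i$ strictly between them had $a_i\ge a_r$, the one nearest to $r$ would be a record. □

Fix $\mathcal G$ and $M$. Choose an integer $P$ with $\log_2\log_2(\frac14\log_2P)\ge4(M+2)$, and put

$$N=\lceil8\Lambda PMH\rceil,\qquad\xi=\frac1{24n\Lambda N^2},\qquad\eta=\frac{\xi}{80n\Lambda^2MHN}. \tag{2.8}$$

A *window* is a set of steps $W=\{a,\dots,a+N-1\}$ with $a+N\le K$. It is *modelled* if some admissible $G\in\mathcal G$ satisfies

$$\|G(x_k)-g_k\|_1\le1/(2\Lambda),\qquad a\le k\le a+N.$$

In that case (2.6) gives

$$\log(w_k/w_{k+1})\le\Lambda\|h(x_{k+1})-h(x_k)\|_1-1,\qquad k\in W. \tag{2.9}$$

A window is *regular* if it is modelled and $w_k\ell_k\le\eta$ for all $k\in W$. A *corner* is a triple $k<i<k'$ in $W$ with $w_i\min\{\ell_k,\ell_{k'}\}>\xi$. Corners are *disjoint* if their intervals $[k,k']$ are disjoint.

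A corner marks a place where the path may turn between two long steps. The next lemma, which is the main step, bounds the number of disjoint corners independently of $T$.

**Lemma 2.6.** *Let $W$ be regular and let $Y=\max_Ww_k/\min_Ww_k$. If $\log Y\le3n\Lambda HN$, then $W$ does not contain $P$ disjoint corners.*

*Proof.* Suppose it does. Parametrize the polygon $x_a,\dots,x_{a+N}$ by arc length as $z(t)$. Put $\omega(t)=w_k$ in the interior of step $k$, leaving $\omega$ undefined at the vertices. We shall find $b$ and $v$ that contradict Lemma 2.4(ii).

*Step 1: choice of origin.* For each of the $P$ corners $k<i<k'$, mark one parameter value in the interior of step $i$. Distinct marked values $t,t'$ satisfy $|t-t'|\,\omega(t)>\xi$, since an outer step of the corner of $t$ lies between them.

Let $S_1$ be the set of marked values. Obtain $S_{i+1}$ from $S_i$ by bisecting its convex hull and keeping the points in a closed half that contains at least half of them. Continue until one point remains. This takes at least $\log_2P$ bisections. Make the remaining point the origin $t=0$.

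Each set $S_i$ with at least two points contains a point whose distance $r_i$ from the origin lies in $[\frac12\operatorname{diam}S_i,\operatorname{diam}S_i]$. Hence $r_i\ge2r_{i+2}$. After reversing the parametrization if necessary, at least $\frac14\log_2P$ of the shells $[2^j,2^{j+1})$, $j\in\mathbb Z$, contain a point $t$ with $t\omega(t)>\xi$.

Let $I(t)=z(t)-tz'(t)$. Both $z'$ and $I$ are constant in the interior of each step. At a vertex $s$, the jump of $I$ is $-s$ times the jump of $z'$. By (2.3), for nonvertex values $t,t'>0$,

$$\|z'(t)-z'(t')\|\le3N\sup\omega(s),\qquad\|I(t)-I(t')\|\le3N\sup s\,\omega(s), \tag{2.10}$$

where $s$ ranges between $t$ and $t'$.

*Step 2: choice of line.* Let $\omega_j$ be the maximum of $\omega$ on the $j$th shell, or $0$ if $\omega$ is nowhere defined there. Put $m_j=2^j\omega_j$ and $J=\{j:m_j\ge\xi/2\}$. The set $J$ is finite, and $|J|\ge\frac14\log_2P$. For $j\in J$, choose $t_j$ in the $j$th shell with $\omega(t_j)=\omega_j$.

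Apply Lemma 2.5 to $(\omega_j)_{j\in J}$, obtaining a pivot $j'$ and its set of records $J'$. Apply it again to $(m_j)_{j\in J'}$, obtaining a pivot $j''$ and its set of records $J''$. Then $|J''|\ge4(M+2)$. We claim that for $j\in J''$ and all integers $i$,

$$\omega_i\le\omega_j\ \text{ if $i$ is between $j$ and $j'$},\qquad m_i\le m_j\ \text{ if $i$ is between $j$ and $j''$}. \tag{2.11}$$

The first inequality holds by definition when $i\in J$. When $i\notin J$, put $l=\min\{j,j'\}$. Then $l<i$ and $m_i<m_l$, so $\omega_i<\omega_l\le\omega_j$.

The second inequality is clear when $i\in J'$ or $i\notin J$. Otherwise $r<i<r'$ for consecutive elements $r,r'$ of $J'$, both between $j$ and $j''$. Lemma 2.5 gives $\omega_i\le\omega_{r'}$, so $m_i\le m_{r'}\le m_j$.

Set $v=z'(t_{j'})$ and $b=I(t_{j''})$. By (2.10) and (2.11), every $t=t_j$ with $j\in J''$ satisfies

$$\|z'(t)-v\|\le3N\omega(t),\qquad\|I(t)-b\|\le6Nt\omega(t),\qquad t\omega(t)\ge\xi/2. \tag{2.12}$$

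Keep $M+2$ of these points whose indices differ pairwise by at least 4. Points taken from two different intervals $[t/2,3t/2]$ then differ by a factor greater than 2.

*Step 3: nearby points where $h$ changes quickly.* Let $t$ be one of the kept points, lying in step $k$. Let $i\ge k$ be the first index of $W$ with $w_{i+1}\le w_i$. Since $w$ increases from $k$ to $i$, the steps $k,\dots,i$ have total length at most

$$N\eta/w_k\le2N\eta t/\xi\le t/2.$$

If there is no such $i$, the same estimate places the parameter of $x_{a+N}$ in $[t/2,3t/2]$. This happens for at most one kept point, which we discard.

By (2.9), $\|h(x_{i+1})-h(x_i)\|_1\ge1/\Lambda$. So step $i$ has an interior point $t^*$ with

$$\Phi(z(t^*),z'(t^*))\ge\frac1{\Lambda\ell_i}\ge\frac{w_i}{\Lambda\eta}.$$

Here $t^*\in[t/2,3t/2]$, and $\omega\le w_i$ between $t$ and $t^*$. Put $\mu=t^*w_i\ge\xi/4$ and

$$\zeta=z(t^*)-b-t^*v=\big(I(t^*)-I(t)\big)+\big(I(t)-b\big)+t^*\big(z'(t^*)-v\big).$$

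From (2.10) and (2.12),

$$\|z'(t^*)-v\|\le6Nw_i,\qquad\|\zeta\|\le(6+12+6)N\mu=24N\mu.$$

The polygon has length at most $N\eta/\min_Ww_k$, so $\|\zeta\|\le24N^2\eta Y\le Y$. Also $1+\|\zeta\|\le(4/\xi+24N)\mu\le5\mu/\xi$. By (2.7) and (2.8),

$$t^*\Phi(z(t^*),v)\ge\Big(\frac1{\Lambda\eta}-6nN\Big)\mu\ge\frac\mu{2\Lambda\eta}\ge Q(1+\|\zeta\|),\qquad Q=\frac\xi{10\Lambda\eta}=8n\Lambda MHN.$$

Thus the set $X$ of Lemma 2.4(ii) contains $M+1$ points which differ pairwise by factors greater than 2. Two of them lie in one interval of $X$, so $\int_Xds/s>\log2$. But $H+\log(1+Y)\le4n\Lambda HN$, so Lemma 2.4 gives $\int_Xds/s\le1/2$. This is a contradiction. □

**Lemma 2.7.** *Every regular window satisfies $\log(w_{a+N}/w_a)\ge N/2$.*

*Proof.* Suppose not. By (2.6), the decreases of $\log w_k$ over the window total at most $2n\Lambda HN$. The increases therefore total at most $2n\Lambda HN+N/2$. Hence $\log Y\le3n\Lambda HN$, and Lemma 2.6 applies.

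Repeatedly remove from $W$ the shortest initial block that contains a corner. This can be done fewer than $P$ times, and each removed block has no corner once its last step is split off. So $W$ is a union of at most $2P$ consecutive blocks without corners.

Let $j$ be a longest step in one such block, and let $k$ be any step of the block. Then $w_i\ell_k\le\xi$ for all $i$ between $k$ and $j$. For $i\in\{k,j\}$ this follows from regularity, and for the other $i$ from the absence of corners. By (2.3), $\ell_k\|u_k-u_j\|\le3N\xi$.

Replace every direction in the block by $u_j$, keeping the initial point and the step lengths. The new vertices lie in order on a line, and each has moved by at most $3N^2\xi$. Each increment of $h$ therefore changes by at most $6nN^2\xi=1/(4\Lambda)$ in $\|\cdot\|_1$. Summing (2.9) over $W$ and using Lemma 2.4(i) on each block gives

$$\log(w_a/w_{a+N})\le2\Lambda PMH+N/4-N\le-N/2,$$

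contrary to our supposition. □

**Lemma 2.8.** *Divide the first $N\lfloor K/N\rfloor$ steps into consecutive windows, and let $E$ be the number of these that are not modelled. Then*

$$K+1\le c\,(TH^6+EH^2),\qquad\sum_{k<K}\ell_k\le c\,T\operatorname{diam}\Omega, \tag{2.13}$$

*where $c$ depends only on $n,\delta,\sigma$ and $M$.*

*Proof.* Let $q=\lfloor K/N\rfloor$, and let $V$ be the number of windows that are not regular. By (2.2), $V\le E+T/(\delta\eta)$. From (2.2), (2.6) and Lemma 2.7,

$$H\ge\log(w_{qN}/w_0)\ge(q-V)N/2-2n\Lambda HNV.$$

Thus $K+1\le(q+1)N\le N+2H+(1+4n\Lambda H)NV$. Since $N=O(H)$, $1/\eta=O(H^4)$ and $T>1/2$, the first bound follows.

For the second, note that $\rho_k\le\ell_k$. If $\ell_k\le1/(4\kappa)$, then (2.4) gives $w_k\le w_{k+1}/2$. So in all cases $w_k\le w_{k+1}/2+4\kappa w_k\ell_k$, and

$$\sum_{k<K}w_k\le w_K+8\kappa T/\delta=O(T).$$

By (2.3), $\sum_{k<K}\|u_{k+1}-u_k\|=O(T)$. The steps therefore split into $O(T)$ consecutive runs in which every direction is within distance 1 of the first direction $u$ of the run. In such a run $u_k^Tu\ge1/2$, so its length is at most $2\operatorname{diam}\Omega$. □

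We now drop the normalization (2.5) and state the main theorem.

**Theorem 2.9.** *Let $\mathcal F$ be a definable family of functions on $R^n$, possibly a single function. There is a constant $c=c(\mathcal F,\delta,\sigma)$ with the following property. If $f\in\mathcal F$ and $x_0$ satisfy Assumption (A), then for every run of Algorithm 2.1 and every $\epsilon>0$,*

$$K(\epsilon)\le c\,\frac{L\Delta}{\epsilon^2}\log^6\Big(3+\frac{L\Delta}{\epsilon^2}\Big).$$

*In particular, every infinite run satisfies $\min_{j\le k}\|g_j\|=O(k^{-1/2}\log^3k)$.*

*Proof.* We may assume $K(\epsilon)>0$. Take any integer $0\le K<K(\epsilon)$ and normalize as in (2.5). Extend each component $\partial_if$ from $\Omega$ to $R^n$ by McShane's formula [10],

$$z\mapsto\inf_{x\in\Omega}\big(\partial_if(x)+\|z-x\|\big),$$

and truncate the result to $[-\Gamma,\Gamma]$. This gives an admissible map $G$ with $G(x_k)=g_k$. As $f,x_0,L,\epsilon$ and $\Gamma$ vary, these maps lie in one definable family determined by $\mathcal F$. Every window is modelled, so (2.13) holds with $E=0$. □

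For a smooth objective, local Taylor polynomials can take the place of definability, as in Yomdin's quantitative Sard theory [15].

**Theorem 2.10.** *Suppose $\Omega$ is bounded and $f\in C^{p+1}(R^n)$ for an integer $p\ge2$. Then every run of Algorithm 2.1 satisfies*

$$K(\epsilon)=O\big(\epsilon^{-2-1/p}\log^2(1/\epsilon)\big)\quad\text{as }\epsilon\to0,$$

*with a constant depending only on $f,x_0,p,\delta$ and $\sigma$.*

*Proof.* Choose $L$ so that $\|\nabla^2f\|\le L-1$ on the convex hull of $\Omega$. Then (A) holds. Let $r=c_1\epsilon^{1/p}$ with $c_1>0$ small, and let $\epsilon$ be small. Consider the Taylor polynomial of $g$ of degree $p-1$ at any $x\in\Omega$. On the ball of radius $r$ about $x$, it is $L$-Lipschitz and differs from $g$ by at most $\epsilon/(2\Lambda)$ in $\|\cdot\|_1$.

Compose this polynomial with the projection onto the ball, normalize, and truncate to $[-\Gamma,\Gamma]$. The resulting admissible maps lie in one semialgebraic family, determined by $n$ and $p$. They model every window whose length in the original variables is at most $r$. The second bound in (2.13) gives $E\le cT\operatorname{diam}\Omega/r$, and the first gives the result. □

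**Corollary 2.11.** *Suppose Assumption (A) holds and $g$ is a uniform limit on $\Omega$ of Lipschitz definable maps $R^n\to R^n$. Then every infinite run of Algorithm 2.1 satisfies $\liminf\|g_k\|=0$.*

*Proof.* Given $\epsilon$, take one of the maps that is within $\epsilon/(2\Lambda)$ of $g$ in $\|\cdot\|_1$, and enlarge $L$ to exceed its Lipschitz constant. After normalization and truncation it models every window. So $K(\epsilon)<\infty$ for every $\epsilon>0$. □

If $\Omega$ is bounded, the approximation hypothesis holds by the Weierstrass theorem: compose the approximating polynomials with the projection onto a ball containing $\Omega$. Thus Corollary 2.11 contains Theorem 2.5 of [14].

**Remark 2.12.** Apart from scale invariance, only Lemma 2.2 uses the form of the method. Consider PRP+ with steps (2.1) and the sufficient descent condition $g_k^Td_k\le-c_0\gamma_k^2$ of [6], where $c_0>0$. Then $w_k\le\gamma_k/c_0$ and $\sum w_k\ell_k\le\Delta/(c_0\delta)$. The proof of (2.3) applies with $\vartheta=1$. Since $c_0(1-\sigma)w_k\le\|y_k\|$ and $\beta\gamma_k^2/\gamma_{k+1}^2\le\rho_k$, inequality (2.4) holds with $\kappa=1+1/(c_0(1-\sigma))$. Hence Theorems 2.9 and 2.10 hold for this method too, with constants that also depend on $c_0$.

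## 3 Worst-Case Examples

Numerical results for HZPR are reported in [14]. Here we test the limits of Theorem 2.9. In all three examples $g_{k+1}^Td_k=0$, so the strong Wolfe curvature condition holds for every $\sigma$, and (1.3) becomes

$$d_{k+1}=-g_{k+1}+\max\{0,\beta_{k+1}^{PRP}\}\,d_k.$$

**Example 3.1.** *Let $\delta\le1/9$, which includes the value $0.1$ used in [14]. There is a semialgebraic family on $R^3$ satisfying (A) which has runs with $K(\epsilon)\ge c'L\Delta/\epsilon^2$, for a fixed $c'>0$ and arbitrarily large $L\Delta/\epsilon^2$.*

Let $S(a_1,a_2,a_3)=(a_3,a_1,a_2)$ and $\mathbf 1=(1,1,1)$. Let $m=(5+3\sqrt5)/4$, a root of $4m^2-10m-5$. Define

$$g_0=(1,-1,-1),\qquad g_1=(-\tfrac12,\,m,\,-\tfrac12-m),\qquad\beta=\|g_1\|^2/3=2m+1,$$

$$d_0=-g_0,\qquad d_1=-g_1+\beta d_0,\qquad g_{k+2}=Sg_k,\qquad d_{k+2}=Sd_k.$$

We have $g_1^Tg_0=0$, $g_2^Tg_0=-1$ and $g_2^Tg_1=\beta>3=\|g_2\|^2$. Hence $g_{k+1}^Td_k=0$, and the $d_k$ obey (1.3) with parameters alternating between $\beta$ and $0$. Moreover $\mathbf 1^Tg_k=-1$ and $\mathbf 1^Td_k\ge\|g_k\|^2/3$.

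Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, on which $S$ is a rotation through $2\pi/3$. Take $\alpha_{2j}=1$ and $\alpha_{2j+1}=\alpha$, and choose $x_0\in\mathbf 1^\perp$ with $Sx_0-x_0=\Pi(d_0+\alpha d_1)$. Then $\Pi x_{k+2}=S\Pi x_k$. Since $\Pi d_0$ and $\Pi d_1$ are nonzero, for a small fixed $\alpha>0$ the sequence $\Pi x_k$ cycles through six distinct points.

Choose a compactly supported semialgebraic $C^2$ function $\varphi$ on $\mathbf 1^\perp$ with $\varphi(\Pi x_k)=0$ and $\nabla\varphi(\Pi x_k)=\Pi g_k$. Choose a semialgebraic $C^2$ function $\psi$ that equals $t$ for $t\ge0$ and is constant for $t\le-1$. Put

$$f_D(x)=\varphi(\Pi x)+\psi(D-\mathbf 1^Tx/3),\qquad D\ge1.$$

Here $L$ is independent of $D$, and $\Delta=D+O(1)$. While $\mathbf 1^Tx_k\le3D$, the gradient at $x_k$ is $g_k$. Each step within this range lowers $f_D$ by $\alpha_k\mathbf 1^Td_k/3\ge\alpha_k\|g_k\|^2/9$, so (2.1) holds. This lasts for a number of steps proportional to $D$, with $\|g_k\|\ge\sqrt3$ throughout. Taking $\epsilon=1$ proves the claim.

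We do not know whether a logarithmic factor is needed in Theorem 2.9.

**Example 3.2** (Diao [3])**.** *Definability cannot simply be omitted from Theorem 2.9.*

For any $0<\delta<\sigma<1$, Theorem 1 of [3] gives a function $f\in C^\infty(R^2)$ that is bounded below and has a Lipschitz gradient. On it, the Hestenes–Stiefel method takes strong Wolfe steps with $g_{k+1}^Td_k=0$ and $\|g_k\|=1$ for all $k$. Along this run the Hestenes–Stiefel parameter equals $\beta^{PRP}_{k+1}=1-g_{k+1}^Tg_k\ge0$. So it is also a run of Algorithm 2.1.

**Example 3.3.** *Let $\delta\le1/2$. There is a $C^2$ function on $R^2$, bounded below and definable using restricted analytic functions, which has a run with $\|g_k\|=1$ for all $k$. Thus (A2) cannot be weakened to local Lipschitz continuity.*

We use the directions of [3], up to an isometry, with new step lengths. Let $\tau_k=\frac\pi6(-\frac12)^k$, $\theta_k=3|\tau_k|$ and

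$$u_k=(\cos\tau_k,\sin\tau_k),\qquad\hat g(\tau)=-\operatorname{sgn}(\tau)(\sin2\tau,\cos2\tau),\qquad g_k=\hat g(\tau_k).$$

Then $g_0=-u_0$, $g_k^Tu_k=-\sin\theta_k$, $g_{k+1}^Tu_k=0$ and $\beta^{PRP}_{k+1}=1+\cos\theta_k$. Since $u_{k+1}=u_k\cos\theta_{k+1}-g_{k+1}\sin\theta_{k+1}$, the vectors $d_k=u_k/\sin\theta_k$ obey (1.3).

In coordinates $(a,b)$, let $\mathcal L(\tau)$ be the line $b=a\tan\tau-\operatorname{sgn}(\tau)\sqrt{|\tau|}$. Let $Z(\tau)$ be the intersection point of $\mathcal L(\tau)$ and $\mathcal L(-2\tau)$. As $\tau\downarrow0$,

$$Z(\tau)\sim\Big(\frac{1+\sqrt2}{3\sqrt\tau},\,-\frac{2-\sqrt2}3\sqrt\tau\Big),\qquad F(\tau):=\int_0^\tau\hat g(s)^TZ'(s)\,ds\sim\frac{4+\sqrt2}3\sqrt\tau.$$

Each of these three quantities equals its leading term times a function analytic at $0$. So for small $\tau>0$, the curve $Z$ is a definable analytic graph $b=-B(a)$ over a half-line, with $B$ positive and bounded. Writing $\tau=\tau(a)$, define for large $a$

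$$f(a,b)=F(\tau)+\frac{\cos2\tau}{2B(a)}\big(b^2-B(a)^2\big)\ \ge\ -B(a)/2.$$

Extend $f$ to $R^2$ with a semialgebraic $C^2$ cutoff in $a$. Differentiating in $b$ and along the curve gives $\nabla f(Z(\tau))=\hat g(\tau)$ for small $\tau>0$. Since $f$ is even in $b$, the same holds for small $\tau<0$.

For $k\ge k_0$, with $k_0$ large, put $x_k=Z(\tau_k)$. Both $x_k$ and $x_{k+1}$ lie on $\mathcal L(\tau_k)$, so $x_{k+1}-x_k=\ell_ku_k$ with $\ell_k\sim1/(3\sqrt{|\tau_k|})$. Therefore

$$\frac{f(x_k)-f(x_{k+1})}{-g_k^T(x_{k+1}-x_k)}\to\frac{4+\sqrt2}3\Big(1-\frac1{\sqrt2}\Big)=1-\frac{\sqrt2}3>\frac12,$$

and (2.1) holds for $k\ge k_0$. For $k<k_0$, put $x_k=x_{k+1}-u_k$. All the iterates are distinct, because their first coordinates increase. Add semialgebraic $C^2$ bumps with small supports at these finitely many points, so that $\nabla f(x_k)=g_k$ and $f(x_k)=f(x_{k+1})+1$ there. This gives the required run.
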